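# Multi-Group Canonicalization in Time Polynomial in the Sum of the Group Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

Baltaji et al. (2024) make a pretrained model equivariant to a product group $G=G_1\rtimes(G_2\rtimes(\cdots\rtimes G_N))$ with a number of forward passes governed by the sum of the orders $|G_i|$ instead of their product. Their single-input design takes a canonical representative of the input as given. We ask what that representative costs. For arbitrary finite factors and every $d$-dimensional real representation, we compute it, together with its stabilizer, in $(d+\sum_i|G_i|)^{O(1)}$ operations. The exponent is absolute, and the algorithm uses a polynomial-size table that depends only on the group action. As a consequence, one forward pass gives exact equivariance with no loss of expressivity. The proof combines a dynamic program for groups with small chief factors with a result on linear groups: every finite primitive linear group permutes polynomially many quadratic measurements that determine a vector up to phase. In contrast, the usual equivariant auxiliary networks cannot meet this budget. For a product of cyclic groups of equal prime order, they need cost $|G|^{1-\varepsilon}$ at any depth, already on random inputs of dimension $O(N)$.

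## 1 Introduction

Equitune (Basu et al., 2023) makes any model equivariant by averaging it over a group. For a product group this takes $|G_1|\times\cdots\times|G_N|$ forward passes. Baltaji et al. (2024) reduce the count to $N(|G_1|+\cdots+|G_N|)$ by averaging over one factor at a time, and accept some loss of expressivity.

When all factors act on the same input $X$, their design writes $X=g_1\cdots g_NX_0$, where $X_0$ is a canonical representative of the orbit. Finding $X_0$ is not part of the count. In their language experiments it is easy, because the factors move disjoint sets of words. For images they use a small equituned auxiliary network for each factor, following Kaba et al. (2023). In general, however, one coordinate of $X$ can be moved by many factors at once, and the obvious way to find $X_0$ searches all of $G$. This leads to our question.

> *Can the canonical representative itself be found at a cost governed by the sum of the group orders?*

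We show that it can, up to a fixed polynomial, for all factors, all representations and all inputs (Thm. 3). We first treat inputs whose coordinates are permuted. Here the bracketing of the product matters, because it gives $G$ a series of *normal* subgroups with small quotients. We then reduce general representations to permutation inputs through quadratic measurements (Thm. 2).

We also show that equivariant auxiliary networks cannot do this job (Thm. 4). We allow any stack of equituned blocks, fusion layers and bilinear layers. Unless its cost is nearly the product of the group orders, it assigns exactly equal scores to all candidates on almost every input from a simple distribution.

The results are in §3 and examples are in §4. All proofs are in Appendix B.

## 2 Background and Related Works

Group-theoretic terms and the published facts we use are collected in Appendix A.

**Model-agnostic equivariant networks.** Frame averaging (Puny et al., 2022) averages a model over an input-dependent subset of the group. The smallest frames are cosets of stabilizers (Lin et al., 2024), and these are what we compute. Such frames generally do not preserve continuity (Dym et al., 2024), and ours are no exception.

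**Canonical forms.** For permutation inputs, the method of Luks (1982) and Babai and Luks (1983) is polynomial for solvable groups. With nonabelian composition factors, its exponent grows with those factors. The exponent also grows in the faster isomorphism test of Grohe et al. (2018), and the general bound is quasipolynomial (Babai, 2019). Luks and Miyazaki (2011) find stabilizers of vectors in linear representations, again with a fixed bound on the nonabelian composition factors. To our knowledge, no bound with an absolute exponent was known for arbitrary factors $G_i$.

Our dynamic program follows the hypergraph algorithms of Luks (1999), Arvind et al. (2015), and Schweitzer and Wiebking (2019). Those algorithms take time exponential in the size of a color class. We avoid such a dependence by constructing a small invariant family of subsets. Lem. 1 adapts the tower-of-groups method (Furst et al., 1980). The proof of Thm. 2 borrows the rank of a representation from Gurevich and Howe (2017), which is related to the character levels of Guralnick et al. (2020).

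**Additional related works.** Lower bounds for symmetric computation go back to Cai et al. (1992). Dawar and Wilsenach (2021) prove exponential bounds for circuits with alternating symmetry, which are still $|G|^{o(1)}$ in terms of the group order. He and Rossman (2022) treat formulas invariant under product groups. Thm. 4 reaches $|G|^{1-\varepsilon}$ and concerns inputs with no symmetry. Its proof uses a width argument familiar from proof complexity (Ben-Sasson and Wigderson, 2001; Grigoriev, 2001).

## 3 Method

### 3.1 Problem Formulation

**Definition 1.** Let $G$ act on a set $Y$, and write $G_y$ for the stabilizer of $y$. *Canonical cosets* on $Y$ are sets $C(y)\subseteq G$ such that each $C(y)$ is a coset $G_yg$, and $C(hy)=hC(y)$ for all $h\in G$.

The point $y_0=g^{-1}y$ is then the same for all $g\in C(y)$ and for all $y$ in one orbit. It is the canonical representative. We store a coset as one element together with generators of the subgroup.

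**Groups.** In §3.2 and §3.3 we assume only that

$$G\le \mathrm{Sym}(n)\quad\text{and every chief factor of }G\text{ has order at most }b. \tag{1}$$

A product $G=G_1\rtimes(G_2\rtimes(\cdots\rtimes G_N))$ satisfies (1) with $n=\sum_i|G_i|$ and $b=\max_i|G_i|$. Indeed, each subgroup $G_1\cdots G_i$ is normal in $G$, which bounds the chief factors. Writing $G=G_1\rtimes G'$, let $g_1g'$ act on the set $G_1$ by $u\mapsto g_1g'ug'^{-1}$. Together with a faithful action of $G'$, this gives a faithful action of $G$, so induction yields $n$ points.

**Cost.** We count bit operations, real arithmetic operations and comparisons at unit cost. The group and its representations are fixed before any input is seen. An algorithm may use a table of constants that depends on them, as a network uses its weights. All time bounds below also bound the size of this table. The notation $\mathrm{poly}$ always has absolute constants.

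### 3.2 Permutation Inputs

We build the canonical coset of an input from those of its parts. The first step merges two parts.

**Lemma 1.** *Let $G$ act by left multiplication on pairs of cosets of its subgroups. Canonical cosets $\mathrm{merge}(A,B)$ for this action can be computed in time $\mathrm{poly}(n,b)$.*

An input usually has no preferred division into two parts. We therefore try every division in a family preserved by $G$. The next lemma shows that this family can be small.

**Lemma 2.** *Every nonempty finite $G$-set $\Omega$ has a $G$-invariant family $\mathcal F$ of at most $|\Omega|\,\mathrm{poly}(n,b)$ nonempty subsets such that $\Omega\in\mathcal F$, and every member with more than one point is the union of two smaller members.*

Dynamic programming over $\mathcal F$ now reduces a whole input to its individual entries.

**Lemma 3.** *Let $Y=\bigsqcup_{\omega\in\Omega}Y_\omega$ be a $G$-set with $gY_\omega=Y_{g\omega}$. Suppose that the action, a total order and canonical cosets on $Y$ can each be evaluated in time $\tau$. Then canonical cosets on $\prod_\omega Y_\omega$ can be computed in time $\tau\cdot\mathrm{poly}(n,b,|\Omega|)$.*

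**Theorem 1.** *If $G$ satisfies (1) and permutes $d$ coordinates, then canonical cosets of strings over any ordered alphabet can be computed in time $\mathrm{poly}(n,b,d)$.*

### 3.3 Beyond Permutation Inputs

Any representation embeds in a permutation representation, by recording the inner products of the input with an orbit of vectors. That orbit may be as large as the group. Quadratic measurements give a polynomial bound.

**Theorem 2.** *There is an absolute constant $c$ with the following property. For every finite primitive group $H\le \mathrm{GL}(W)$ on a complex vector space $W$, there is a set $\Phi$ of at most $(\dim W)^c$ operators that spans $\mathrm{End}(W)$ and is invariant under conjugation by $H$.*

This theorem does not assume (1). Fix an $H$-invariant Hermitian inner product. Then $H$ permutes the numbers $\langle v,\phi v\rangle$ for $\phi\in\Phi$, and these numbers determine $v$ up to phase. Every complex representation is a sum of primitive pieces permuted by the group. We apply Thm. 1 to the measurements of each piece, fix its phase, and assemble the pieces with Lem. 3.

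**Theorem 3.** *If $G$ satisfies (1), then canonical cosets on any real representation of dimension $d$ can be computed in time $\mathrm{poly}(n,b,d)$. In particular, for $G=G_1\rtimes(G_2\rtimes(\cdots\rtimes G_N))$ the time is*

$$\big(d+|G_1|+\cdots+|G_N|\big)^{O(1)}.$$

**Universality.** Let $\mathrm M$ be a model with outputs in an orthogonal representation of dimension $d'$. For $g\in C(X)$, put $X_0=g^{-1}X$, and let $\Pi_{X_0}$ be the average of the stabilizer $G_{X_0}$ acting on outputs. Averaging over the frame $C(X)$ gives

$$\mathrm M^{C}(X)=g\,\Pi_{X_0}\,\mathrm M(X_0). \tag{2}$$

**Corollary 1.** *The model $\mathrm M^C$ is $G$-equivariant on all inputs. For every equivariant function $f$,*

$$\|\mathrm M^C(X)-f(X)\|\le\|\mathrm M(X_0)-f(X_0)\|.$$

*Evaluating $\mathrm M^C$ takes one forward pass and $\mathrm{poly}(n,b,d,d')$ further operations.*

Thus a universal family of models gives a universal family of equivariant models.

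### 3.4 Equivariant Auxiliary Networks Pay the Product

An auxiliary network for canonicalization outputs a vector of scores in $\mathbb R^{G_i}$ for each factor, and $g_i$ is chosen by maximizing the score. We allow a broad class of such networks.

**Definition 2.** Let $G$ be abelian. A *multi-group network* is a finite sequence of features, each in a real representation of $G$. The first is the input. Each later feature is one of the following.

1. An equivariant affine function of earlier features. This is free.
2. An equituned block $\frac1{|G/K|}\sum_{g\in G/K}g^{-1}\mathrm M(gu)$. Here $u$ is an earlier feature, $\mathrm M$ is any function, and the subgroup $K$ acts trivially on its input and output spaces. The cost is the number of passes, $|G/K|$.
3. An equivariant bilinear function of two earlier features. The cost is its output dimension.

The cost of the network is the sum of these costs.

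This includes the equivariant and invariant-symmetric layers of Baltaji et al. (2024), as well as gating and tensor product layers. It also includes pointwise activations at unit cost per neuron, since each orbit of neurons is a block.

**Theorem 4.** *Fix a prime $p$ and $\varepsilon\in(0,1)$. Let $G=G_1\times\cdots\times G_N$ with all $|G_i|=p$ and $N$ large. There is a random input $X$ in a permutation representation of dimension $O(N)$ such that:*

*(a) $X$ has trivial stabilizer with probability $1-e^{-\Omega(N)}$.*

*(b) For every multi-group network with output space $\bigoplus_i\mathbb R^{G_i}$ and cost at most $|G|^{1-\varepsilon}$, with probability $1-e^{-\Omega(N)}$ each of its $N$ score vectors on $X$ is constant.*

*The implied constants depend only on $p$ and $\varepsilon$.*

**Computational complexity.** The exponent in Thm. 4 is optimal. Let $\mathrm M$ mark the identity of each factor on canonical representatives and vanish elsewhere. One block of cost $|G|$ then recovers every $g_i$ whenever the stabilizer is trivial. By Thm. 1, the same task takes only $N^{O(1)}$ operations when intermediate values need not be equivariant features.

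## 4 Applications

### 4.1 Tensor-Valued Inputs

Suppose $G_i$ acts on the $i$th mode of a tensor in $V_1\otimes\cdots\otimes V_N$. Every factor can then change every entry. Thm. 3 canonicalizes the tensor in time polynomial in its number of entries and in $\sum_i|G_i|$.

For example, take a state vector of $r$ registers with $r$ qubits each, and let a finite Clifford group act on each register. The dimension is $d=2^{r^2}$, and each factor has order $d^{O(1)}$. The product group has order $d^{\Theta(\sqrt{\log d})}$, while canonicalization takes $d^{O(1)}$ operations.

### 4.2 Words That Depend on Several Attributes

In the fairness and compositionality tasks of Baltaji et al. (2024), each factor swaps its own pairs of words. The input in Thm. 4 is a random bag of words from a synthetic vocabulary in which several factors move the same word. So the ease of canonicalizing one attribute at a time depends on the vocabulary. For general vocabularies it cannot be recovered by a deeper auxiliary network, whereas (2) still applies.

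## 5 Conclusion

The canonical representative assumed by the multi-group design can be computed at a cost polynomial in the sum of the group orders, on every representation. Equivariant auxiliary networks can require nearly the product.

**Limitations.** The exponent in Thm. 3 is not optimized, its proof uses the classification of finite simple groups, and we report no experiments. General representations are handled in exact real arithmetic. We bound the size of the precomputed table, but not the time needed to find it. An exception is a direct product acting by permutations, where the table is computable in polynomial time and the classification is not needed (see the remark after the proof of Thm. 1). Our argument does not extend from small chief factors to small composition factors.

## Appendix A: Additional Definitions and Cited Facts

A **chief series** $1=K_0<\cdots<K_\ell=G$ is a maximal chain of normal subgroups of $G$. Its quotients are the **chief factors**. Each is elementary abelian or a product of isomorphic nonabelian simple groups. Under (1), $\ell\le\log_2|G|\le n\log_2n$.

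A linear group is **primitive** if it is irreducible and does not permute the summands of any decomposition into two or more nonzero subspaces. By Clifford's theorem, each of its normal subgroups acts **homogeneously**, that is, by copies of one irreducible representation.

We use the classification of finite simple groups and the following results.

**(F1)** For a permutation group given by generators, one can compute in polynomial time a stabilizer chain with transversals, a generating set of quadratic size, and the lexicographically least element of a coset. In any efficiently computable action, stabilizers and transporting elements can be computed in time polynomial also in the orbit length (Seress, 2003).

**(F2)** Every finite simple group $S$ is generated by two elements (Aschbacher and Guralnick, 1984), so $|\mathrm{Aut}\,S|\le|S|^2$. A simple classical group of dimension $m$ and field parameter $q$ has $O(m\log q)$ outer automorphisms. For $k\ge5$, the group $\mathrm{SL}_k(q)$ is perfect and has trivial Schur multiplier (Kleidman and Liebeck, 1990, Ch. 5).

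**(F3)** With finitely many exceptions, every nontrivial complex projective representation of a simple group of Lie type with field parameter $q$ has dimension at least $(q-1)/2$ (Landazuri and Seitz, 1974).

**(F4)** There is an absolute $c_0$ such that, for every nonidentity conjugacy class $\mathcal C$ of a nonabelian finite simple group $S$, we have $\mathcal C^j=S$ whenever $j\ge c_0\log|S|/\log|\mathcal C|$ (Liebeck and Shalev, 2001).

**(F5)** Let $V_\lambda$ be the irreducible representation of $\mathrm{Sym}(m)$ with partition $\lambda$. Let $\alpha_i$ and $\beta_i$ count the cells to the right of and below the $i$th diagonal cell. For all sufficiently large $m$ and all $\lambda$,

$$\frac{(m-1)!}{\prod_i\alpha_i!\,\beta_i!}\le(\dim V_\lambda)^2.$$

This is a weak form of Larsen and Shalev (2008, Thm. 2.2), where the exponent is $1+o(1)$.

To evaluate a fixed action of $G$, we store the action of the transversal elements in (F1) and factor each group element through them.

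## Appendix B: Proofs

### B.1 Permutation Inputs

**Proof of Lem. 1.** Order the cosets of each $K_i$ by their least permutations. We construct nonempty sets

$$T_i=\{(u,v)\in A\times B:\ u^{-1}v\in z_iK_i\},$$

each a left coset of a subgroup $L_i\le G\times G$. We start with $T_\ell=A\times B$.

Given $T_i$, consider the values $u^{-1}vK_{i-1}$ for $(u,v)\in T_i$. They form one orbit of $L_i$ under the action $z\cdot(h,k)=h^{-1}zk$ on $G/K_{i-1}$. They all lie in $z_iK_i$, so there are at most $b$ of them. Let $z_{i-1}K_{i-1}$ be the least. Then $T_{i-1}$ is a coset of a point stabilizer in $L_i$, and (F1) computes it.

Return the first projection of $T_0$, which is $A\cap Bz_0^{-1}$. This is a right coset of the intersection of the stabilizers of $A$ and $B$. Replacing $(A,B)$ by $(gA,gB)$ leaves all values $u^{-1}v$ unchanged. Hence it leaves $z_0$ unchanged and multiplies the output by $g$. ∎

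Lem. 2 needs a bound on primitive groups over finite fields. The argument is a standard structural one; compare Jaikin-Zapirain and Pyber (2011).

**Lemma 4.** *Let $R\le\mathrm{GL}_r(p)$ be primitive. If $p^r\le b$ and all composition factors of $R$ have order at most $b$, then $|R|\le b^{O(1)}$.*

*Proof.* Let $Z$ be a maximal abelian normal subgroup. By homogeneity, $Z$ spans a field $F$, so it is cyclic of order less than $p^r$. Let $R_0$ be its centralizer. The quotient $R/R_0$ embeds in the Galois group of $F$, so it has order at most $r$.

Let $B/Z$ be the product of the minimal normal subgroups of $R/Z$ contained in $R_0/Z$. Write $B/Z=P/Z\times E/Z$, where $P/Z$ is abelian and $E/Z=S_1\times\cdots\times S_t$ is a product of nonabelian simple groups.

The centralizer of $B$ in $R_0$ is $Z$. Otherwise it would contain the preimage of one of these minimal normal subgroups, and that preimage would be abelian, contrary to the choice of $Z$. So $R_0/Z$ acts faithfully on $B$. An automorphism of $B$ that is trivial on $Z$ and on $B/Z$ corresponds to a homomorphism $B/Z\to Z$. There are at most $|P/Z|$ of these. Therefore

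$$|R|\le r\,p^r\,|P/Z|\cdot|\mathrm{Aut}(P/Z)|\cdot|\mathrm{Aut}(E/Z)|. \tag{3}$$

By maximality, the center of $P$ is $Z$. Coset representatives of $P/Z$ are thus eigenvectors for conjugation by $P$, with distinct characters valued in $F$. They are linearly independent over $F$, so $|P/Z|\le r^2$. It follows that $|\mathrm{Aut}(P/Z)|\le(r^2)^{\log_2r^2}=2^{O(r)}$.

Suppose $t\ge1$, and let $Q_j$ be the derived subgroup of the preimage of $S_j$. The $Q_j$ are perfect and commute pairwise. Their product is normal in $R$, so by homogeneity it acts faithfully on an irreducible submodule. Over its endomorphism field $\mathbb F_{p^e}$, this submodule is a tensor product of $Q_j$-modules. Order their dimensions as $n_1\ge\cdots\ge n_t\ge2$. Then $e\prod_jn_j\le r$ and $|S_j|\le p^{en_j^2}$. Since

$$\sum_{j\ge2}n_j^2\le n_1\sum_{j\ge2}n_j\le\prod_jn_j,$$

we get $\prod_{j\ge2}|S_j|\le p^r\le b$. Also $|S_1|\le b$ and $t\le\log_2r$. By (F2), $|\mathrm{Aut}(E/Z)|\le t!\,b^4\le2^{O(r)}b^4$. Substituting in (3) and using $2^r\le b$ proves the lemma. ∎

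**Proof of Lem. 2.** We first write each chief factor as $A=A_1\times\cdots\times A_t$, where $G$ permutes the $A_j$ and the stabilizer of $A_j$ induces on it a group $R_j$ of order $b^{O(1)}$.

If $A$ is nonabelian, take its simple factors and use (F2). If $A$ is abelian, it is an irreducible $\mathbb F_pG$-module. Choose a decomposition permuted by $G$ with $t$ maximal. Then each $R_j$ is primitive. It is a quotient of a subgroup of $G$, so its composition factors have order at most $b$, and Lem. 4 applies.

For any $T_0\subseteq A_j$, the set $A_1\times\cdots\times A_{j-1}\times T_0$ has at most $2^t\,t\,|R_j|=b^{O(1)}$ conjugates under $G$. Indeed, a conjugate is determined by the image of the index set $\{1,\dots,j-1\}$, the image of $j$, and the induced map on $A_j$.

Refine the chief series by the preimages of the subgroups $A_1\times\cdots\times A_j$. For consecutive terms $L<L'$, list the right cosets $L=Lu_1,Lu_2,\dots,Lu_k$ in $L'$, where $k\le b$. Form the sets $P_i=Lu_1\cup\cdots\cup Lu_i$. Let $\mathcal T$ consist of $\{1\}$ and all conjugates of all these sets. By the previous paragraph, $|\mathcal T|\le\mathrm{poly}(n,b)$. We have $G\in\mathcal T$. Since $P_i=P_{i-1}\cup Lu_i$, every $T\ne\{1\}$ in $\mathcal T$ has the form $T_1\cup T_2u$ with smaller $T_1,T_2\in\mathcal T$ and $u\in G$.

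Take the sets $T\omega$ for $T\in\mathcal T$ and $\omega\in\Omega$. They form an invariant family, because $g(T\omega)=(gTg^{-1})(g\omega)$. Given such a set $S$ with more than one point, write $S=T\omega$ with $|T|$ least. Then $S=T_1\omega\cup T_2(u\omega)$, and both pieces are proper subsets by minimality.

This family contains the $G$-orbits $O_1,O_2,\dots$ of $\Omega$. Adding the unions $O_1\cup\cdots\cup O_i$ gives $\mathcal F$. ∎

**Proof of Lem. 3.** A *partial input* is a tuple $y=(y_\omega)_{\omega\in S}$ with $S\in\mathcal F$. The group acts on partial inputs. Order them by domain and then lexicographically. We define canonical cosets by induction on $|S|$, the case $|S|=1$ being given.

For each ordered pair of smaller members $S_1,S_2\in\mathcal F$ with union $S$, put

$$D(S_1,S_2)=\mathrm{merge}\big(C(y|_{S_1}),\,C(y|_{S_2})\big).$$

The stabilizer of a canonical coset is the stabilizer of its object. So $D(S_1,S_2)$ is a right coset of the group fixing both restrictions, which is a subgroup of $G_y$. Hence $g^{-1}y$ has the same value for all $g\in D(S_1,S_2)$. Let $y_0$ be the least of these values over all pairs, and let $C(y)$ be the union of the sets $D(S_1,S_2)$ that give $y_0$.

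Since $\mathcal F$ is invariant, each $h\in G$ maps the pairs for $y$ bijectively to the pairs for $hy$. By induction and Lem. 1, it multiplies the corresponding sets $D$ by $h$. Thus $y_0$ is unchanged and $C(hy)=hC(y)$. In particular, $C(y)$ is stable under left multiplication by $G_y$. It is a nonempty subset of the single coset $\{g:gy_0=y\}$, so it equals that coset.

Generators for $G_y$ are given by the generators attached to the chosen sets $D$ and the quotients of their representatives. We shorten this list by (F1). For a full input, we compute $C$ once on each restriction to a member of $\mathcal F$, in order of size. This takes at most $|\mathcal F|^2$ merges. ∎

**Proof of Thm. 1.** Let $Y_\omega$ consist of the pairs $(\omega,\sigma)$, where $\sigma$ is a letter. Put $C(\omega,\sigma)=\{g:g\omega_0=\omega\}$, where $\omega_0$ is the least point of the orbit of $\omega$. These are canonical cosets, and (F1) computes them. Apply Lem. 3. ∎

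*Remark.* For a direct product, use the series $G_1\times\cdots\times G_j$ in Lems. 1 and 2. A set $G_1\times\cdots\times G_{j-1}\times T_0$ with $T_0\subseteq G_j$ has at most $|G_j|$ conjugates. So $\mathcal F$ can be listed in polynomial time, without Lem. 4 or the classification.

### B.2 General Representations

**Lemma 5.** *Let $S\le\mathrm{PGL}(U)$ be an irreducible nonabelian finite simple group, where $U$ is complex of dimension $u$. Then $\mathrm{End}(U)$ has a spanning set of size $u^{O(1)}$ that is invariant under the normalizer of $S$.*

*Proof.* An operator that centralizes $S$ projectively commutes with its lifts, because $S$ is perfect. It is therefore scalar. So the normalizer embeds in $\mathrm{Aut}\,S$. The lifts of the elements of $S$ span $\mathrm{End}(U)$ by Burnside's theorem, and each element has $u$ lifts of determinant one. Note that $u\ge2$. The classification leaves three cases.

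*Case 1: $S$ has bounded order, or is of Lie type and bounded rank.* By (F3), $|S|\le u^{O(1)}$. Take all lifts of determinant one.

*Case 2: $S=\mathrm{Alt}(m)$ with $m$ large.* Under conjugation, $\mathrm{End}(U)$ is a linear representation of $S$ with at most $u^2$ irreducible summands. A trivial summand is spanned by one fixed vector. Any other summand is a quotient of the restriction of some $V_\lambda$ with $m-1\le\dim V_\lambda\le2u^2$.

Build the diagram of $\lambda$ by adding, for $i=1,2,\dots$, the $\alpha_i+1$ remaining cells of row $i$ and then the $\beta_i$ remaining cells of column $i$. By Pieri's rules and Frobenius reciprocity, $V_\lambda$ has a nonzero vector on which $\prod_i\mathrm{Sym}(\alpha_i+1)\times\mathrm{Sym}(\beta_i)$ acts by signs. Its $\mathrm{Sym}(m)$-orbit spans $V_\lambda$. By (F5), that orbit has at most $2m(\dim V_\lambda)^2=u^{O(1)}$ elements.

The images of these orbits give an $S$-invariant spanning set of $\mathrm{End}(U)$. Closing it under the normalizer at most doubles its size.

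*Case 3: $S$ is classical of dimension $m\ge25$.* Then $S$ is the central quotient of a special linear, special unitary, symplectic or orthogonal group $\tilde S$. Its natural module has dimension $m$ over $\mathbb F_q$ or $\mathbb F_{q^2}$. Put $h=\lfloor(m-2)/4\rfloor$, so that $h\ge5$ and $m\le5h$.

If $\tilde S$ preserves a form, the Witt index is at least $2h$. In every type, therefore, $\tilde S$ contains $\mathrm{SL}_{2h}(q)$, acting as the sum of its standard module, at most one dual copy, and a trivial module. For an $h\times h$ matrix $X$ over $\mathbb F_q$, put

$$t(X)=\begin{pmatrix}I&X\\0&I\end{pmatrix}\in\mathrm{SL}_{2h}(q).$$

These elements have distinct images in $S$. On the natural module, $t(X)-1$ has rank at most $2\operatorname{rank}X$.

By (F2), the projective action of $\mathrm{SL}_{2h}(q)$ on $U$ lifts to a linear representation $\pi$. Fix a nontrivial additive character $\psi$ of $\mathbb F_q$. Simultaneous diagonalization gives

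$$\pi(t(X))=\sum_{Y\in\Sigma}\psi(\operatorname{tr}XY)\,P_Y,$$

where $\Sigma$ is a set of $h\times h$ matrices and the $P_Y$ are nonzero projections. Let $k\ge1$ be the largest rank in $\Sigma$.

Conjugation by block diagonal matrices shows that $\Sigma$ is invariant under left multiplication by $\mathrm{SL}_h(q)$. That group is transitive on independent tuples of $\min(k,h-1)$ columns. Hence

$$u\ge|\Sigma|\ge q^{(h-1)\min(k,h-1)}\ge q^{hk/2}. \tag{4}$$

We claim that each $P_{Y_0}$ is a linear combination of operators $\pi(t(X))$ with $\operatorname{rank}X\le2k$. Let $L\le\mathbb F_q^h$ have dimension $j\le\min(2k,h)$. Average $\psi(-\operatorname{tr}XY_0)\,\pi(t(X))$ over all $X$ with image in $L$. The result is the sum of the $P_Y$ with $L\subseteq\ker(Y-Y_0)$. Summing over all $L$ of dimension $j$ gives

$$\sum_{Y\in\Sigma}f_j\big(q^{\,h-\operatorname{rank}(Y-Y_0)}\big)P_Y,\qquad f_j(z)=\prod_{i=0}^{j-1}\frac{z-q^i}{q^j-q^i}.$$

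The polynomial $f_j$ has degree exactly $j$, and $\operatorname{rank}(Y-Y_0)$ lies between $0$ and $\min(2k,h)$. By interpolation, some combination of the $f_j$ equals one at rank zero and vanishes at the other ranks. This proves the claim.

Let $E_j$ be the span of the lifts of the elements $g\in\tilde S$ with $\operatorname{rank}(g-1)\le j$. These spaces are invariant under conjugation by $S$, and $E_iE_j\subseteq E_{i+j}$. By the claim, $\pi(t(I))\in E_{4k}$.

The conjugacy class of $t(I)$ contains $t(X)$ for every $X\in\mathrm{SL}_h(q)$. Its image in $S$ thus has at least $q^{h^2/2}$ elements, while $|S|\le q^{2m^2}\le q^{50h^2}$. By (F4), every element of $S$ is a product of $O(1)$ members of this class. Therefore $E_j=\mathrm{End}(U)$ for some $j=O(k)$.

There are at most $q^{4mj}$ matrices of rank at most $j$ on the natural module. By (4), this is $u^{O(1)}$. The determinant-one lifts of the corresponding elements form an $S$-invariant spanning set of size $u^{O(1)}$. Closing it under the normalizer multiplies its size by $O(m\log q)$, which is again $u^{O(1)}$ by (4). ∎

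**Proof of Thm. 2.** Adjoin the scalars $\mathbb C^*$ to $H$. We prove the statement for all primitive groups that contain the scalars and are finite modulo them, by induction on $\dim W$. If $\dim W=1$, take $\Phi=\{I\}$.

Otherwise, let $B/\mathbb C^*$ be a minimal normal subgroup of $H/\mathbb C^*$. By homogeneity, $W=U\otimes W'$, where $B$ acts irreducibly on $U$ and $u=\dim U\ge2$. Each $h\in H$ normalizes $\mathrm{End}(U)\otimes I$, so $h=h_1\otimes h_2$.

The operators $h_2$ form a group that is finite modulo scalars. It is primitive, because an invariant subspace or decomposition of $W'$ would give one of $W$. By induction, $\mathrm{End}(W')$ has an invariant spanning set of size at most $(\dim W')^c$. Taking tensor products, it suffices to find an $H$-invariant spanning set of $\mathrm{End}(U)$ of size at most $u^c$.

Suppose $B/\mathbb C^*$ is abelian. The center of $B$ is $\mathbb C^*$ by Schur's lemma. Coset representatives are then eigenvectors for conjugation by $B$ with distinct characters, so there are at most $u^2$ of them. The elements of $B$ with determinant one on $U$ form an invariant spanning set of size at most $u^3$.

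Suppose instead that $B/\mathbb C^*=S_1\times\cdots\times S_t$ with each $S_j$ nonabelian simple. The preimages of different $S_j$ commute, since their commutators define characters of perfect groups. Hence $U=U_1\otimes\cdots\otimes U_t$, and the preimage of $S_j$ generates the algebra $\mathrm{End}(U_j)$.

The group $H$ permutes these algebras transitively. The stabilizer of the first acts on it through the normalizer of $S_1$. Take the set from Lem. 5 in $\mathrm{End}(U_1)$ and transport it to the other algebras by $H$. The result does not depend on the transporting elements. The tensor products of these sets form an invariant spanning set of size at most $\prod_j(\dim U_j)^c=u^c$, for a large enough absolute $c$. ∎

**Proof of Thm. 3.** Regard the input as a vector in the complexified representation, with an invariant Hermitian inner product. Every irreducible representation is induced from a primitive representation of a subgroup. So the space is a sum $\bigoplus_{\omega\in\Omega}W_\omega$, where $G$ permutes the summands and $G_\omega$ acts primitively on $W_\omega$. Fix coordinates in each summand, and order vectors lexicographically by real and imaginary parts. By Lem. 3, it suffices to compute canonical cosets of single pairs $(\omega,v)$ with $v\in W_\omega$.

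*Measurements.* Choose a set $\Phi_\omega\subseteq\mathrm{End}(W_\omega)$ from Thm. 2 for one $\omega$ in each orbit, and transport it by $G$. The disjoint union $\Phi$ is a $G$-set of size at most $d^c$. Assign to $(\omega,v)$ the string on $\Phi$ that equals $\langle v,\phi v\rangle$ at $\phi\in\Phi_\omega$ and is blank elsewhere. This assignment is equivariant. Since $\Phi_\omega$ spans, the string determines $\omega$ and the operator $vv^*$. Thm. 1 gives the canonical coset of the string, which we write as $gH$. If $v=0$, return this coset.

*Phase.* If $v\ne0$, put $v'=g^{-1}v$. The group $H$ fixes the string of $v'$, so $hv'=\theta(h)v'$ for a character $\theta$ of $H$. The set

$$\{x^{-1}v:x\in gH\}=\theta(H)\,v'$$

depends only on the orbit of $(\omega,v)$. Let $m=|\theta(H)|$. Exactly one member $v_0$ of this set has a first nonzero coordinate with argument in $[0,2\pi/m)$. Return

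$$\{x\in gH:\ x^{-1}v=v_0\}.$$

This nonempty set varies equivariantly with $(\omega,v)$ and lies in one coset of its stabilizer. It is therefore that whole coset.

It remains to compute it. The values of $\theta$ are powers of the stored constant $e^{2\pi i/|G|}$. Binary search with repeated squaring finds their exponents on the generators of $H$, and hence $m$. The same search finds the sector containing the relevant coordinate of $v'$. The extended Euclidean algorithm then gives $h\in H$ with $\theta(h)^{-1}v'=v_0$, and the output is $gh\ker\theta$.

Finally, $\ker\theta$ is reached from $H$ through at most $\log_2|G|$ steps of prime index, and each prime is at most $n$. So (F1) computes it. All steps take time $\mathrm{poly}(n,b,d)$. ∎

**Proof of Cor. 1.** We have $C(X)=gG_{X_0}$, so (2) does not depend on the choice of $g$. Equivariance follows from $C(hX)=hC(X)$.

If $f$ is equivariant, then $G_{X_0}$ fixes $f(X_0)$, so $f(X)=g\,\Pi_{X_0}f(X_0)$. The inequality follows because $g\,\Pi_{X_0}$ has operator norm at most one.

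Every element of $G_{X_0}$ factors uniquely through the transversals of a stabilizer chain. Hence $\Pi_{X_0}$ is a product of at most $n$ averages, each with at most $n$ terms. ∎

### B.3 The Lower Bound

**Proof of Thm. 4.** Identify $G$ with $\mathbb F_p^N$ and put $\zeta=e^{2\pi i/p}$. Identify $\xi\in\mathbb F_p^N$ with the character $g\mapsto\zeta^{\langle\xi,g\rangle}$. Write $|a|$ for the number of nonzero entries of a vector $a$.

Put $s=2N$ and $w=\lceil\eta N\rceil$. Choose the constant $\eta>0$ so small that, for large $N$, at most $p^{\varepsilon N/2}$ vectors $a\in\mathbb F_p^s$ have $|a|\le2w$. Put $\delta=\min\{p^{-1/\eta},1/(4p)\}$.

*The input.* By Hoeffding's inequality and a union bound, there is a list $\xi_1,\dots,\xi_L\in\mathbb F_p^N$ with $L=O(N)$ such that

$$\Big|\frac1L\sum_{l=1}^L\zeta^{\langle\xi_l,g\rangle}\Big|\le\delta\qquad\text{for all }g\ne0. \tag{5}$$

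The vocabulary consists of the $pL$ words $(l,c)$ with $c\in\mathbb F_p$. The action is $g(l,c)=(l,c+\langle\xi_l,g\rangle)$. Draw $s$ independent uniform words $(l_j,c_j)$, and let $X$ be their vector of counts. Write $\chi_j=\xi_{l_j}$ and $\chi(a)=\sum_ja_j\chi_j$.

*Part (a).* Fix $g\ne0$ and condition on $l_1,\dots,l_s$. Call an index $l$ active if $\langle\xi_l,g\rangle\ne0$. If $gX=X$, then each active index that was drawn has equal counts for its $p$ words. For each such index this has probability at most $1/p$, by conditioning on all but one of its draws. These events are independent across indices. So

$$\Pr[gX=X]\le\mathbb E\,p^{-D},$$

where $D$ is the number of distinct active indices drawn.

By (5), the fraction of inactive indices is at most $1/p+\delta$. Repeating the list a constant number of times preserves (5). We use this freedom, and enlarge the number of draws, as follows: take $s=8N$ in place of $2N$ throughout, with $\eta$ and $\delta$ chosen for this value, and ensure that $L\ge8s$.

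Given the earlier draws, each draw is then a new active index with probability at least $1-\frac12-\frac18-\frac18=\frac14$. More precisely, if $L\ge4ps$, it fails to be one with probability at most $\frac1p+\frac1{4p}+\frac1{4p}=\frac3{2p}$. We fix such an $L$. Then

$$\mathbb E\,p^{-D}\le\rho^{\,s},\qquad\rho=\frac3{2p}+\Big(1-\frac3{2p}\Big)\frac1p.$$

For $p=2$ we have $\rho=7/8$, and for $p\ge3$ we have $\rho<5/(2p)$. In both cases $p\rho^8<1$. A union bound over $g$ gives failure probability at most $(p\rho^8)^N$, which proves (a).

*Two good events.* Let $\mathcal E_1$ be the event that no $a$ with $|a|\le w$ has $\chi(a)$ equal to a nonzero multiple of a coordinate vector. Apply a uniformly random invertible linear map to the list. This preserves (5) and makes each nonzero $\chi(a)$ uniform among nonzero vectors. So we can fix the list, independently of any network, such that

$$\Pr[\mathcal E_1\text{ fails}]\le\frac{p^{\varepsilon N/2}\,Np}{p^N-1}=e^{-\Omega(N)}.$$

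Now fix a network. Let $\Lambda$ consist of the characters in $K^\perp$ for each block, together with the characters occurring in the output space of each bilinear layer. Then $|\Lambda|$ is at most the cost, so $|\Lambda|\le p^{(1-\varepsilon)N}$.

Let $\mathcal E_2$ be the event that no $a$ with $w<|a|\le2w$ has $\chi(a)\in\Lambda$. For $|a|>w$, Fourier inversion and (5) give

$$\Pr[\chi(a)=\xi]\le p^{-N}+\delta^{|a|}\le2p^{-N}\qquad\text{for every }\xi.$$

Hence $\mathcal E_2$ fails with probability at most $2p^{-\varepsilon N/2}$.

*Part (b).* Fix $l_1,\dots,l_s$ satisfying both events. Expand each feature as a function of $c\in\mathbb F_p^s$:

$$v(c)=\sum_a\hat v(a)\,\zeta^{\langle a,c\rangle}.$$

Call $a$ a *frequency* of $v$ if $\hat v(a)\ne0$. The element $g$ acts on the input by adding $(\langle\chi_j,g\rangle)_j$ to $c$. By equivariance, $G$ acts on $\hat v(a)$ through the character $\chi(a)$.

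We show by induction that every frequency of every feature has weight at most $w$. The input is a sum of functions of single coordinates $c_j$, so its frequencies have weight at most one. There are three kinds of later features.

1. An affine map creates no new nonzero frequency.
2. For a block with subgroup $K$, put $J=\{a:|a|\le w,\ \chi(a)\in K^\perp\}$. By $\mathcal E_2$, the set $J$ is closed under addition, so it is a subspace. It contains every frequency of the block's input, because $K$ acts trivially on that input. The input is thus constant on cosets of $J^\perp$. So is the output, whatever $\mathrm M$ is. Hence the output's frequencies lie in $J$.
3. A frequency $a$ of a bilinear layer is a sum of two earlier frequencies, so $|a|\le2w$. Also $\chi(a)\in\Lambda$. By $\mathcal E_2$, we get $|a|\le w$.

The nontrivial characters in $\mathbb R^{G_i}$ are the nonzero multiples of the $i$th coordinate vector. By $\mathcal E_1$, none of them equals $\chi(a)$ for a frequency $a$. So each score vector is fixed by $G$, and is therefore constant, for every $c$. ∎
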